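\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\DeclareMathOperator{\diag}{diag}

\title{Structured inversion of the Bernstein--Vandermonde matrix by a telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Interpolation in the Bernstein basis of degree $n$ at $n+1$ distinct real nodes leads to a linear system with the Bernstein--Vandermonde matrix. Allen and Kirby expressed the inverse of this matrix through its scaled transpose, two diagonal matrices, and a difference of two Hankel--Toeplitz products. Their derivation goes through B\'{e}zout matrices. In this paper, we prove the same formula from a single telescoping sum. The sum shows that the difference of products removes a linear factor from the node polynomial, so the columns in the formula are the coefficient vectors of the Lagrange polynomials. The proof uses no B\'{e}zout theory, no polynomials in two variables, and no limits, and nodes at $0$ or $1$ need no separate treatment.
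\end{abstract}

\section{Introduction}

Let $x_0,\dots,x_n$ be distinct real numbers. The coefficients of a polynomial in the Bernstein basis of degree $n$ are sent to its values at these nodes by the Bernstein--Vandermonde matrix
\begin{equation}
\label{eq:V}
V_{ij}=\binom{n}{j}x_i^j(1-x_i)^{n-j},\qquad 0\leq i,j\leq n,
\end{equation}
and so interpolation in this basis amounts to inverting $V$. Several descriptions of the inverse are available. For ordered nodes in $(0,1)$, Marco and Mart\'{i}nez \cite{marco} wrote it as a product of bidiagonal matrices. Ainsworth and S\'{a}nchez \cite{ainsworth} gave an algorithm based on the Newton form, as well as a closed formula obtained by dividing the node polynomial $\prod_i(x-x_i)$ by each of its linear factors. For the monomial basis, inversion by such divisions goes back at least to Parker \cite{parker} and Traub \cite{traub}.

The main theorem of Allen and Kirby \cite[Theorem~2.8]{allenkirby} is a factorization
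\[
V^{-1}=\Delta^{-1}\left[\widetilde{H}T-H\widetilde{T}\right]\widetilde{V}^TD^{-1},
\]
in which $H,\widetilde{H}$ are explicit Hankel matrices, $T,\widetilde{T}$ are explicit Toeplitz matrices, $\Delta,D$ are diagonal, and $\widetilde{V}=V\Delta^{-1}$. They identify the bracket with a scaled Bernstein--B\'{e}zout matrix, a type of matrix studied earlier by Bini and Gemignani \cite{bini}, and then diagonalize it by a congruence.

In this paper, we prove the factorization for all distinct real nodes by applying the bracket directly to a column of $\widetilde{V}^T$. Both products telescope, and they leave the same boundary term. When this term cancels, what remains is the coefficient vector of the node polynomial with one factor removed, and the theorem follows. The idea of telescoping the coefficients of this quotient is taken from the proof of \cite[Theorem~2.1]{ainsworth}. Our contribution is the observation that shifted copies of that sum evaluate both Hankel--Toeplitz products. Section~\ref{sec:inverse} contains the proof, which relies on none of the cited results, and Section~\ref{sec:comparison} compares it with earlier arguments. The results of \cite{allenkirby} on conditioning and on simplices are separate from the factorization and are not considered here.

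\section{Inverse Formulas}
\label{sec:inverse}

\subsection{General Formulas}

Fix an integer $n\geq 0$. Rows and columns are always indexed by $0,\dots,n$, and $0^0=1$. We work with the scaled Bernstein polynomials (see \cite{farouki})
\[
\phi^m_j(x)=x^j(1-x)^{m-j},\qquad 0\leq j\leq m.
\]
They have zeros of different orders at $x=0$, so they form a basis for the polynomials of degree at most $m$. Every sequence of coefficients is extended by zero to all integer indices. To such a sequence $a$ we associate the Hankel and Toeplitz matrices
\[
H^a_{ij}=a_{i+j+1}\qquad\text{and}\qquad T^a_{ij}=a_{j-i}.
\]

\begin{lemma}
\label{lem:main}
Let $t\in\mathbb{R}$, and suppose that
\[
\sum_{p=0}^{n+1}a_p\phi^{n+1}_p(x)=(x-t)\sum_{p=0}^{n}c_p\phi^n_p(x).
\]
Put $f_j=\phi^n_j(t)$, $\bff=(f_0,\dots,f_n)^T$, and $\bfc=(c_0,\dots,c_n)^T$. Then, for every polynomial $w=\sum_{q=0}^{n+1}b_q\phi^{n+1}_q$,
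\[
\left[H^aT^b-H^bT^a\right]\bff=w(t)\,\bfc.
\]
\end{lemma}

\begin{proof}
Writing $x-t=(1-t)x-t(1-x)$ and comparing coefficients gives $a_{p+1}=(1-t)c_p-tc_{p+1}$ for all integers $p$. Hence, for any integer $r$ and $0\leq j\leq n$,
\[
a_{r+j+1}f_j=c_{r+j}\phi^{n+1}_j(t)-c_{r+j+1}\phi^{n+1}_{j+1}(t).
\]
The right side telescopes in $j$, so that
\begin{equation}
\label{eq:telescope}
\sum_{j=q}^{n}a_{r+j+1}f_j=c_{r+q}\phi^{n+1}_q(t)-c_{r+n+1}t^{n+1},\qquad 0\leq q\leq n+1.
\end{equation}
Since $(H^aT^b)_{ij}=\sum_{q=0}^{j}b_qa_{i-q+j+1}$, the choice $r=i-q$ gives
\[
(H^aT^b\bff)_i=\sum_{q=0}^{n+1}b_q\sum_{j=q}^{n}a_{i-q+j+1}f_j
=w(t)c_i-t^{n+1}\sum_{q=0}^{n+1}b_qc_{n+1+i-q}.
\]
The choice $q=0$, $r=-k-1$, for which $c_{r+q}=0$, gives
\[
(H^bT^a\bff)_i=\sum_{k=0}^{n}b_{i+k+1}\sum_{j=0}^{n}a_{j-k}f_j
=-t^{n+1}\sum_{k=0}^{n}b_{i+k+1}c_{n-k}.
\]
In both lines, the last sum adds up $b_qc_p$ over all $p+q=n+1+i$. Subtracting leaves $w(t)c_i$.
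\end{proof}

\subsection{Bernstein--Vandermonde}

We will apply Lemma~\ref{lem:main} to the node polynomial and to $w=1$, so we need the coefficients of these two polynomials. Let $\sigma_k$ be the $k$th elementary symmetric function of $x_0,\dots,x_n$, with $\sigma_0=1$. We take $\sigma_k$ and $\binom{m}{k}$ to be zero when $k<0$. The node polynomial is
\[
v(x)=\prod_{i=0}^n(x-x_i)=\sum_{k=0}^{n+1}(-1)^{n-k+1}\sigma_{n-k+1}x^k,
\]
and the binomial theorem gives
\[
x^k=x^k\bigl(x+(1-x)\bigr)^{n-k+1}=\sum_{p=k}^{n+1}\binom{n-k+1}{p-k}\phi^{n+1}_p(x).
\]
Thus $v=\sum_p a_p\phi^{n+1}_p$ and $1=\sum_p b_p\phi^{n+1}_p$, where, for $0\leq p\leq n+1$,
\begin{equation}
\label{eq:coefficients}
a_p=\sum_{k=0}^{p}(-1)^{n-k+1}\binom{n-k+1}{p-k}\sigma_{n-k+1}
\qquad\text{and}\qquad b_p=\binom{n+1}{p}.
\end{equation}

\begin{theorem}[Allen and Kirby {\cite[Theorem~2.8]{allenkirby}}]
\label{thm:main}
For distinct real nodes $x_0,\dots,x_n$, set
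\begin{align*}
H_{ij}&=\binom{n+1}{i+j+1}, &
\widetilde{H}_{ij}&=\sum_{k=0}^{i+j+1}(-1)^{n-k+1}\binom{n-k+1}{n-i-j}\sigma_{n-k+1},\\
T_{ij}&=\binom{n+1}{j-i}, &
\widetilde{T}_{ij}&=\sum_{k=0}^{j-i}(-1)^{n-k+1}\binom{n-k+1}{j-i-k}\sigma_{n-k+1},
\end{align*}
and
\[
\widetilde{V}_{ij}=x_i^j(1-x_i)^{n-j},\qquad
\Delta=\diag\left(\binom{n}{j}\right)_{j=0}^n,\qquad
D=\diag\Bigl(\prod_{i\neq j}(x_j-x_i)\Bigr)_{j=0}^n.
\]
Then the matrix $V$ in \eqref{eq:V} is invertible, and
\begin{equation}
\label{eq:main}
V^{-1}=\Delta^{-1}\left[\widetilde{H}T-H\widetilde{T}\right]\widetilde{V}^TD^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
With $a$ and $b$ as in \eqref{eq:coefficients}, we have $H=H^b$, $T=T^b$, and $\widetilde{T}=T^a$. Also $\widetilde{H}=H^a$: for $i+j\leq n$ this is the symmetry $\binom{n-k+1}{n-i-j}=\binom{n-k+1}{i+j+1-k}$, and for $i+j>n$ both entries are zero.

Let $K=\widetilde{H}T-H\widetilde{T}$ and $u_j(x)=\prod_{i\neq j}(x-x_i)$, so that $v=(x-x_j)u_j$. By Lemma~\ref{lem:main} with $t=x_j$ and $w=1$, column $j$ of $K\widetilde{V}^T$ is the coefficient vector of $u_j$ in the basis $\{\phi^n_p\}$. Multiplication by $\widetilde{V}$ evaluates this polynomial at the nodes, and so
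\[
(\widetilde{V}K\widetilde{V}^T)_{ij}=u_j(x_i)=D_{ij}.
\]
Since $\widetilde{V}=V\Delta^{-1}$ and $D$ is invertible, this says that $V\Delta^{-1}K\widetilde{V}^TD^{-1}=I$.
\end{proof}

\begin{remark}
Keep $a$ as in \eqref{eq:coefficients}, and let $w=\sum_{q=0}^{n+1}b_q\phi^{n+1}_q$ be any polynomial that is nonzero at every node. The same proof gives
\[
V^{-1}=\Delta^{-1}\left[H^aT^b-H^bT^a\right]\widetilde{V}^TD^{-1}\diag\left(\frac{1}{w(x_j)}\right)_{j=0}^n,
\]
which is the formula obtained by combining Theorem~2.1 and Corollary~2.6 of \cite{allenkirby}.
\end{remark}

\subsection{Equispaced Nodes}

The equispaced formula of \cite[Corollary~2.9]{allenkirby} is a special case. Let $s(m,k)$ denote the signed Stirling numbers of the first kind, defined by $\prod_{i=0}^{m-1}(y-i)=\sum_k s(m,k)y^k$.

\begin{corollary}
If $n\geq 1$ and $x_i=i/n$, then \eqref{eq:main} holds with $(-1)^{n-k+1}\sigma_{n-k+1}$ replaced by $s(n+1,k)/n^{n-k+1}$ in $\widetilde{H}$ and $\widetilde{T}$, with $\widetilde{V}_{ij}$ replaced by $i^j(n-i)^{n-j}$, and with $D_{jj}$ replaced by $(-1)^{n-j}j!\,(n-j)!$.
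\end{corollary}

\begin{proof}
The first replacement changes nothing, since $v(x)=n^{-n-1}\prod_{i=0}^n(nx-i)$. The other two multiply both $\widetilde{V}$ and $D$ by $n^n$, which leaves $\widetilde{V}^TD^{-1}$ unchanged.
\end{proof}

\section{Comparison with earlier arguments}
\label{sec:comparison}

\paragraph{Bernstein--B\'{e}zout matrices} The proof in \cite{allenkirby} is the only earlier proof of Theorem~\ref{thm:main} that we know of. It starts from the coefficient matrix of
\begin{equation}
\label{eq:bezout}
\frac{v(s)w(t)-v(t)w(s)}{s-t}
\end{equation}
in the tensor product Bernstein basis. Evaluation at pairs of nodes, with a limit on the diagonal, reduces this matrix to diagonal form. Degree elevation in both variables then gives a recurrence for its entries, the recurrence is solved, and the solution is recognized as a difference of matrix products. The proof above needs neither this auxiliary matrix nor any of these steps. Only the expansion \eqref{eq:coefficients} is retained.

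\paragraph{Monomial B\'{e}zout matrices} One can shorten that proof with the classical theory of B\'{e}zoutians \cite{heinig,helmke}. For $A(X)=\sum_p a_pX^p$ and $B(X)=\sum_p b_pX^p$, one first establishes the identity
\[
\sum_{i,j=0}^n\left[H^aT^b-H^bT^a\right]_{ij}X^iY^j=\frac{A(X)B(Y)-A(Y)B(X)}{X-Y}.
\]
Next, one substitutes $X=s/(1-s)$ and $Y=t/(1-t)$ and clears denominators to reach \eqref{eq:bezout}, as an identity of polynomials so that a node at $1$ is allowed. Finally, one specializes \eqref{eq:bezout} to the nodes. The statement of Lemma~\ref{lem:main} is what results when $t$ is a zero of $v$, so it is implicit in that theory. However, only this case is needed, and \eqref{eq:telescope} proves it outright. One summation in a single variable thus replaces the bivariate identity, the change of variables, and the specialization.

\paragraph{Division by a linear factor} Up to scaling, the relation $a_{p+1}=(1-t)c_p-tc_{p+1}$ and the telescoping for the one shift $r=-1$ appear in \cite[equations (2.6)--(2.9)]{ainsworth} (numbered as in the arXiv version). There the sum is solved for the coefficients of the quotient, which requires division by powers of $t$ and $1-t$, and no Hankel--Toeplitz factorization is derived. We let the shift vary and add the resulting sums with the weights $b_q$. The powers of $t$ and $1-t$ then add up to $w(t)=1$, and no such division occurs.

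\section{Conclusion}

For distinct real nodes, the Hankel--Toeplitz formula for the inverse of the Bernstein--Vandermonde matrix follows from the binomial theorem and the telescoping sum \eqref{eq:telescope}. The proof also explains why the formula has two terms. The product $\widetilde{H}T$ yields an unnormalized Lagrange polynomial together with a boundary term, and the product $H\widetilde{T}$ yields that boundary term alone.

\end{document}
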